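# Singly Exponential Atomic Rewritings for Guarded Negation Fixpoint Logic

Claude

*Autonomous unpublished manuscript*

## Abstract

An atomic rewriting of a theory is a finite set of disjunctive rules, free of existential quantifiers and constants, that gives the same answers as the theory to all quantifier-free unions of conjunctive queries on all databases. Kappelmann obtained such rewritings, of doubly exponential size, for guarded and disjunctive guarded tuple-generating dependencies (TGDs).

We enlarge the class of theories and remove one exponential from the size. Every constant-free sentence of guarded negation fixpoint logic of size $s$ has an atomic rewriting of size $2^{O(s\log s)}$. The sentence may use equality and clique guards. For frontier-guarded TGDs, the same bound is achieved in plain Datalog. Both rewritings use auxiliary relation symbols of exponential arity and are computed in doubly exponential time.

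We also prove an unconditional size lower bound of $2^{\Omega(s)}$. It holds already for guarded TGDs, even if the rewriting may use disjunction and arbitrary auxiliary relation symbols.

## 1 Introduction

### 1.1 Motivation

Answering a query under a logical theory requires reasoning about elements that do not occur in the database. An atomic rewriting removes this need. It replaces the theory, independently of the database and the query, by rules that only speak about database constants.

Kappelmann (2019) showed that resolution-based saturation computes atomic rewritings of guarded TGDs (GTGDs) and disjunctive guarded TGDs (DisGTGDs). This result leaves two questions.

The first concerns *scope*. Kappelmann proposed extensions to the whole guarded fragment, to equality, to frontier-guarded TGDs, and to the guarded negation fragment GNFO. Translations for individual queries are known for GNFO (Bienvenu et al., 2014). They rest on local consistency of types, which does not suffice once the theory contains least fixpoints.

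The second concerns *size*. Saturation and type enumeration give bounds that are at least doubly exponential. Ahmetaj et al. (2018, 2020) obtain much smaller programs for guarded rules and description logics by storing types as bit vectors. Their method needs two constants to serve as bits, and an atomic rewriting has none. It cannot simply borrow two constants from the database, because it cannot test that they differ.

### 1.2 Contributions

We answer both questions for guarded negation fixpoint logic (GNFP). This logic contains all the classes just mentioned, as well as guarded fixpoint logic.

**Main Theorem.** *Let $s$ be the size of the given constant-free theory. Rewritings may use auxiliary relation symbols of any arity, but no constants, equality or negation.*

1. *Every GNFP sentence has an atomic rewriting of size $2^{O(s\log s)}$.*
2. *Every finite set of frontier-guarded TGDs has an atomic rewriting of size $2^{O(s\log s)}$ without disjunction.*
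3. *There are arbitrarily large sets of GTGDs all of whose atomic rewritings have size $2^{\Omega(s)}$.*

*The rewritings in 1 and 2 are computable in doubly exponential time.*

To our knowledge, no atomic rewriting of any size was known for GNFP or guarded fixpoint logic, and no singly exponential one was known even for DisGTGDs. Part 1 implies that quantifier-free query answering under a fixed GNFP sentence is in coNP.

The proof has two main new ingredients:

- a finite certificate that a structure extends to a model, which a disjunctive program can guess and check;
- a way of using database constants as bits, with one-element databases as the only exceptional case.

### 1.3 Outline

Section 2 fixes the problem and the tools. Section 3 proves a splitting property of tree decompositions. We apply it first to the simpler case of frontier-guarded TGDs in Section 4, and then to GNFP in Section 5. Section 6 proves the lower bound. Section 7 discusses related work and remaining questions.

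## 2 Preliminaries

### 2.1 Databases, Queries, and Dependencies

Theories contain no constants or function symbols. The *size* $s\ge2$ of a theory is its number of symbol occurrences. Its *schema* $\mathcal R$ is the set of relation symbols occurring in it, all of positive arity. Further symbols can be included by adding trivial rules. Structures are non-empty and may be infinite. Distinct constants may denote the same element.

A *database* $D$ is a finite set of $\mathcal R$-facts, and $C$ denotes its set of constants. A *query* $Q$ is a non-empty disjunction of non-empty conjunctions of $\mathcal R$-facts over $C$.

A *disjunctive TGD* is a universally closed implication $\beta\to\bigvee_{i=1}^k\exists\vec y_i\,\eta_i$, where $k\geq1$ and $\beta,\eta_i$ are non-empty conjunctions of relational atoms. It is a *TGD* if $k=1$. Its *exported variables* are the body variables that occur in the head. The rule is

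- *guarded* if some body atom contains all body variables,
- *frontier-guarded* if some body atom contains all exported variables,
- *full* if it has no existential variables.

A *program* is a finite set of full disjunctive TGDs. It is a *Datalog program* if it contains no disjunction.

### 2.2 Guarded Negation Fixpoint Logic

A *clique* of a structure is a finite set in which any two distinct elements occur together in some fact. A *guard* is an existential positive first-order formula over $\mathcal R$, possibly with equality, whose free variables form a clique whenever it holds. Atoms, $x=x$ and $\exists x\,(x=x)$ are guards. The formulas of GNFP are

$$\varphi::=R(\vec x)\mid x=y\mid Z(\vec x)\mid\varphi\wedge\varphi\mid\varphi\vee\varphi\mid\exists x\,\varphi\mid\alpha\wedge\neg\varphi\mid[\mu Z\vec y.\ \alpha\wedge\varphi](\vec x).$$

In the last two cases, $\alpha$ is a guard and $\mathrm{free}(\varphi)\subseteq\mathrm{free}(\alpha)$. In the last case, $\mathrm{free}(\alpha)=\vec y$ and the relation variable $Z$ occurs only positively.

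This includes the logic of Bárány, ten Cate and Segoufin (2015) and its clique-guarded variant. Frontier-guarded disjunctive TGDs translate into it with linear growth.

### 2.3 Problem Statement

**Definition 2.1 (Atomic rewriting).** A program $P$ over $\mathcal R$ and auxiliary relation symbols is an *atomic rewriting* of $\varphi$ if, for all databases $D$ and queries $Q$,
$$D,\varphi\models Q\iff D,P\models Q.$$

This is Kappelmann's notion; his disjunctive rewriting also uses auxiliary symbols. If $D,P\not\models Q$, there is a countermodel with domain $C$: pull back any countermodel along its interpretation of the constants.

### 2.4 Proof Machinery

In a *parity game*, Eve and Adam move a token on a graph whose positions carry finitely many different priorities. A player who cannot move loses. Eve wins an infinite play if the highest priority seen infinitely often is even. We use three standard results.

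**Positional strategies** (Zielonka, 1998). In every parity game, finite or infinite, Eve has one positional strategy that wins from all her winning positions.

**Evaluation games** (Grädel and Walukiewicz, 1999; Grädel, 2007). Let $\psi$ be a least fixpoint sentence in negation normal form whose fixpoints have no first-order parameters. A *position* over a structure $M$ is a pair $(\chi,g)$ of a subformula occurrence and an assignment to its free variables. Its *elements* are the values of $g$.

Eve moves at disjunctions and existential blocks, and Adam at conjunctions and universal blocks. Fixpoint formulas and fixpoint atoms are unfolded. A literal has no move, and belongs to Eve exactly if it is false. There are priorities, at least $2$ and depending only on $\chi$, such that $M\models\psi$ if and only if Eve wins from $p_0=(\psi,\emptyset)$.

**Tree automata** (Vardi, 1998). For a two-way alternating parity automaton on infinite binary trees with $r$ states, emptiness is decidable in time $2^{\mathrm{poly}(r)}$ times a polynomial in the size of the automaton.

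We also need the usual simulation of exponential time in Datalog (see Dantsin et al., 2001), with the two bits as parameters. For $b\in\{0,1\}^N$, let $b[c,d]$ be the tuple obtained by replacing $0$ by $c$ and $1$ by $d$.

**Lemma 2.2.** *Fix a language $L\subseteq\{0,1\}^*$ in EXPTIME. Given a word $e$ and a number $N$, one can compute in time $\mathrm{poly}(|e|+N)$ a Datalog program with input symbol $\mathsf{Pair}$ and output symbol $\mathsf{Acc}$ whose least model satisfies the following, for every input fact $\mathsf{Pair}(c,d)$ and every $b\in\{0,1\}^N$.*

- *(a) If $eb\in L$, then $\mathsf{Acc}(c,d,b[c,d])$ holds.*
- *(b) If $c\ne d$, the converse also holds.*

*Every derived fact uses only the constants of a single input pair.*

*Proof.* Take an alternating polynomial-space machine for $L$ (Chandra et al., 1981). Code tape symbols by blocks of bits, so that the codes of $0$ and $1$ differ in one bit, which holds the symbol itself. For each state $q$ and head position $i$, introduce a symbol $K_{q,i}(u,v,\vec y)$, where $\vec y$ holds the tape.

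Include the rules $\mathsf{Pair}(u,v)\to\mathsf{Bit}(u,v,u)$ and $\mathsf{Pair}(u,v)\to\mathsf{Bit}(u,v,v)$. For each $q$, $i$ and scanned symbol, derive $K_{q,i}$ from one successor configuration if $q$ is existential, from all successors if $q$ is universal, and outright if $q$ is accepting. In these rules, the scanned block is spelled with $u$ and $v$. Every other bit is a variable $y$ with $\mathsf{Bit}(u,v,y)$ in the body, and every body contains $\mathsf{Pair}(u,v)$. A last rule derives $\mathsf{Acc}$ from the initial configuration.

For $c\ne d$, the derived $K$-facts are exactly the accepting configurations. Mapping $d$ to $c$ in a derivation gives (a) for $c=d$. ∎

## 3 The Splitting Property

A *tree decomposition* of a structure assigns a set of elements, its *bag*, to each node of a tree. Every fact must lie within a bag, and the nodes containing a given element must form a non-empty connected set. We place no bound on the size of bags, so every structure has a one-bag decomposition.

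A set, tuple or assignment is *local* if its elements lie in one bag. Every clique is local, since finitely many pairwise intersecting subtrees of a tree have a common node.

A match of a conjunctive query may spread over many bags. We show that it can still be assembled by local binary joins. Let $V_1,\dots,V_m$ be the variable sets of the conjuncts, and $V_0$ the set of free variables. The *boundary* of a non-empty $\gamma\subseteq[m]=\{1,\dots,m\}$ is
$$\partial\gamma=\Bigl(\bigcup_{i\in\gamma}V_i\Bigr)\cap\Bigl(V_0\cup\bigcup_{j\in[m]\setminus\gamma}V_j\Bigr).$$
For a partition $\gamma=\gamma_1\uplus\gamma_2$, the set $\partial\gamma_1\cup\partial\gamma_2$ consists of $\partial\gamma$ and the variables shared by the two parts.

**Lemma 3.1 (Splitting).** *Let $|\gamma|\ge2$, and let $h$ be an assignment such that $h(\partial\gamma)$ and all $h(V_i)$ with $i\in\gamma$ are local. Then $\gamma$ has a partition into non-empty sets $\gamma_1,\gamma_2$ such that $h(\partial\gamma_1\cup\partial\gamma_2)$ is local.*

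*Proof.* Root the tree at a node $r$ whose bag contains $h(\partial\gamma)$. For each $i\in\gamma$, choose a node $t_i$ whose bag contains $h(V_i)$. Let $t$ be the lowest common ancestor of the $t_i$.

If $t=t_i$ for some $i$, put $\gamma_1=\{i\}$. Otherwise, at least two subtrees rooted at children of $t$ contain some $t_i$, and we let $\gamma_1$ consist of the indices in one of them. Put $\gamma_2=\gamma\setminus\gamma_1$.

Now $t$ lies on the path from any $t_i$ to $r$. It also lies on the path from $t_i$ to $t_j$ whenever $i\in\gamma_1$ and $j\in\gamma_2$. The value of each variable of $\partial\gamma_1\cup\partial\gamma_2$ occurs at both ends of such a path, and hence in the bag of $t$. ∎

## 4 Quantifier-Free Query Answering under Frontier-Guarded TGDs

Fix a set $\Sigma$ of frontier-guarded TGDs of size $s$. We first construct a large rewriting whose rules have few variables, and then compress it.

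### 4.1 Normal Form

Consider a rule $\lambda_1\wedge\dots\wedge\lambda_m\to\exists\vec y\,\eta$ of $\Sigma$ with exported variables $\vec x$. Put $V_0=\vec x$ and $V_i=\mathrm{vars}(\lambda_i)$. Introduce a symbol $P_\gamma$ of arity $|\partial\gamma|$, possibly zero, for each non-empty $\gamma\subseteq[m]$. The *join rules* are
$$\lambda_i\to P_{\{i\}}(\partial\{i\}),\qquad P_{\gamma_1}(\partial\gamma_1)\wedge P_{\gamma_2}(\partial\gamma_2)\to P_\gamma(\partial\gamma)\quad(\gamma=\gamma_1\uplus\gamma_2),$$
and the *head rule* is $P_{[m]}(\vec x)\to\exists\vec y\,\eta$.

Do this for every rule of $\Sigma$. Every model of $\Sigma$ expands to a model of the new rules, by interpreting $P_\gamma$ as the projection of $\bigwedge_{i\in\gamma}\lambda_i$ to $\partial\gamma$.

Let $A_1,\dots,A_N$ be all atoms of the enlarged schema over the variables $\vec z=z_1,\dots,z_s$. Then $N=s^{O(s)}$.

### 4.2 The Local Saturation

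A *small rule* has the form $\tau\to A_j$, where $\emptyset\neq\tau\subseteq\{A_1,\dots,A_N\}$ and $\mathrm{vars}(A_j)\subseteq\mathrm{vars}(\tau)$. We also regard $\tau$ as a set of facts. For a set $\Delta$ of small rules, $\Delta(I)$ denotes the closure of $I$ under $\Delta$.

**Definition 4.1 (Local saturation).** Let $\Delta$ be the least set of small rules that contains the join rules, up to renaming, and is closed under the following inference.

- (STEP) Suppose $I$ results from $\tau$ by firing one head rule with fresh constants. If $A_j\in\Delta(I)$ and $\mathrm{vars}(A_j)\subseteq\mathrm{vars}(\tau)$, add $\tau\to A_j$.

There are at most $N2^N$ small rules, and each $I$ has at most $2s$ constants. Hence $\Delta$ is computable in time $2^{s^{O(s)}}$.

**Proposition 4.2.** *$D,\Sigma\models Q$ if and only if $\Delta(D)\models Q$.*

*Proof.* Every rule of $\Delta$ follows from the join and head rules. This gives the implication from right to left.

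For the converse, we build a tree labelled by $\Delta$-closed sets of facts. The root has label $\Delta(D)$. Suppose a label $J$ contains the body $P_{[m]}(\vec c)$ of a head rule. Let $X$ be the set of entries of $\vec c$, and let $J|X$ be the set of facts of $J$ over $X$. Create a child with label
$$K=\Delta\bigl(J|X\cup\eta(\vec c,\vec d)\bigr),\qquad\vec d\text{ fresh}.$$
Since $|X|\le s$ and $J$ is $\Delta$-closed, (STEP) gives $K|X=J|X$.

Let $J^*$ be the union of all labels. The constants of the labels form a tree decomposition of $J^*$. Adjacent labels agree on their common constants, so each label contains all facts of $J^*$ over its bag.

Let $h$ be a match in $J^*$ of the body of a rule of $\Sigma$. We claim that $P_\gamma(h(\partial\gamma))\in J^*$ whenever $h(\partial\gamma)$ is local. For $\gamma=\{i\}$, apply a join rule in a label containing $h(\lambda_i)$. For larger $\gamma$, take the partition from Lemma 3.1. By induction, both premises of the corresponding join rule are in $J^*$. They lie in one label, which therefore contains the conclusion.

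By frontier-guardedness, $h(\vec x)$ is local. Thus $P_{[m]}(h(\vec x))\in J^*$, and a child supplies the head. So $J^*$ is a model of $D$ and $\Sigma$, and its facts over $C$ are those of $\Delta(D)$. ∎

### 4.3 The Compressed Saturation

Instead of listing $\Delta$, the rewriting recognises its rules using Lemma 2.2. It runs once for each pair $(c,d)$ of database constants. The run for $c\neq d$ is exact. The run for $c=d$ confuses the two bits and may derive too much.

We therefore accept a fact only if it is confirmed by several runs and also holds when the database is collapsed to one element. The runs are chosen so that either one of them is exact, or the collapsed database is really present.

Let $e_j$ be a self-delimiting code of $(\Sigma,j)$, padded with $s^s$ further symbols. Let $L$ consist of the words $e_jb$, for all $\Sigma$ and $j$, such that $b$ is the characteristic vector of a set $\tau$ with $(\tau\to A_j)\in\Delta$. By the padding, $L$ is in EXPTIME.

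For an atom $A=S(\vec x)$, write $A'$ for $S'(u,v,\vec x)$, where $S'$ is a fresh symbol. We abbreviate $\bigwedge_i\mathsf{Dom}(x_i)$ by $\mathsf{Dom}(\vec x)$.

**Definition 4.3 (Compressed saturation).** The Datalog program $P_\Sigma$ has the following rules, for all $R\in\mathcal R$ and $1\le j\le N$.

- **(F1)** The rules $R(\vec x)\to\mathsf{Dom}(x_i)$ for all $i$, together with
$$\mathsf{Dom}(u)\wedge\mathsf{Dom}(v)\to\mathsf{Pair}(u,v),\qquad\mathsf{Pair}(u,v)\wedge R(\vec x)\to R'(u,v,\vec x).$$
- **(F2)** Rules that read a set of true atoms into a bit vector:
$$\begin{aligned}\mathsf{Pair}(u,v)\wedge\mathsf{Dom}(\vec z)&\to\mathsf{Rd}_0(u,v,\vec z),\\ \mathsf{Rd}_{j-1}(u,v,\vec z,\vec y)&\to\mathsf{Rd}_j(u,v,\vec z,\vec y,u),\\ \mathsf{Rd}_{j-1}(u,v,\vec z,\vec y)\wedge A_j'&\to\mathsf{Rd}_j(u,v,\vec z,\vec y,v).\end{aligned}$$
- **(F3)** A separate copy of the program of Lemma 2.2 for $e_j$, with output $\mathsf{Acc}_j$, and the rule
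$$\mathsf{Rd}_N(u,v,\vec z,\vec y)\wedge\mathsf{Acc}_j(u,v,\vec y)\to A_j'.$$
- **(F4)** For every non-empty $U\subseteq\mathcal R$ with $\{S(c,\dots,c):S\in U\},\Sigma\models R(c,\dots,c)$, the rule
$$\bigwedge_{S\in U}S(\vec y_S)\ \wedge\ \bigwedge_y R'(x_1,y,\vec x)\ \to\ R(\vec x).$$
Here $\vec x$ and the $\vec y_S$ are disjoint tuples of distinct variables, and $y$ ranges over all these variables.

#### 4.3.1 Correctness

Let $J$ be the least model of $D$ and $P_\Sigma$.

**Lemma 4.4 (Soundness).** *Every $\mathcal R$-fact of $J$ belongs to $\Delta(D)$.*

*Proof.* We use induction on derivations, and show simultaneously that $S'(c,d,\vec a)\in J$ with $c\ne d$ implies $S(\vec a)\in\Delta(D)$.

The case of (F1) is immediate. Suppose the last rule of (F3) fires for a pair $c\ne d$. The bit vector describes a set $\tau$ whose image lies in $\Delta(D)$ by induction. Lemma 2.2(b) gives $(\tau\to A_j)\in\Delta$, so the image of $A_j$ is in $\Delta(D)$.

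Suppose (F4) fires under an assignment $h$, and put $c=h(x_1)$. If $h(y)\ne c$ for some $y$, the premise $R'(c,h(y),h(\vec x))$ gives the claim. Otherwise, $h$ maps every variable to $c$. Then $S(c,\dots,c)\in\Delta(D)$ for all $S\in U$. By the choice of $U$ and Proposition 4.2, $R(c,\dots,c)\in\Delta(D)$. ∎

**Lemma 4.5 (Completeness).** *Every $\mathcal R$-fact of $\Delta(D)$ belongs to $J$.*

*Proof.* First, $S(\vec a)\in\Delta(D)$ implies $S'(c,d,\vec a)\in J$ for all $c,d\in C$. For facts of $D$ this is (F1). An application of $\tau\to A_j$ is simulated by reading the characteristic vector of $\tau$ with (F2), and then using (F3) and Lemma 2.2(a).

Now let $R(\vec a)\in\Delta(D)$, and let $U$ be the set of symbols occurring in $D$. A model of $\Sigma$ and $\{S(c,\dots,c):S\in U\}$ becomes a model of $D$ when all constants are interpreted like $c$. It therefore satisfies $R(c,\dots,c)$, so (F4) contains a rule for $R$ and $U$. Fire it with $\vec x\mapsto\vec a$, mapping each $\vec y_S$ to any $S$-fact of $D$. ∎

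#### 4.3.2 Complexity Analysis

**Theorem 4.6.** *$P_\Sigma$ is a Datalog atomic rewriting of $\Sigma$ of size $2^{O(s\log s)}$. It is computable in doubly exponential time.*

*Proof.* Correctness follows from Proposition 4.2 and Lemmas 4.4 and 4.5. Groups (F1)–(F3) are computed in time $\mathrm{poly}(s^s+N)=s^{O(s)}$. Group (F4) has at most $s2^s$ rules of size $O(s^2)$, and is determined by computing $\Delta$. ∎

## 5 Quantifier-Free Query Answering under GNFP

Fix a GNFP sentence $\varphi$ of size $s$, with bound variables renamed apart. We again begin with a normal form. We then characterise the finite structures that extend to models, and give a program that checks the characterisation.

### 5.1 Normal Form

Given a tree decomposition $T$ of $M$, the *local semantics* $\models_T$ evaluates fixpoint formulas under local assignments only. A block $\exists\vec y\,\chi$ must choose $\vec y$ so that the assignment to $\mathrm{free}(\chi)$ is local. Fixpoints range over sets of local tuples. For the one-bag decomposition, this is the ordinary semantics.

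**Proposition 5.1.** *One can compute in time $s^{O(s)}$ a fixpoint sentence $\varphi^\sharp$ with at most $s$ first-order variables such that, for every $M$ and every tree decomposition $T$ of $M$,*
$$M\models\varphi\iff M\models_T\varphi^\sharp.$$

*Proof.* We translate each formula $\psi$ into a formula $\psi^\sharp$ with the same free variables. The induction hypothesis is that the two agree under every local assignment, provided that free relation variables contain only tuples forming cliques.

Call atoms, equalities, guarded negations and fixpoint formulas *basic*. A basic formula holds only on cliques. Atoms and equalities are left unchanged, and
$$(\alpha\wedge\neg\psi)^\sharp=\alpha^\sharp\wedge\neg\psi^\sharp,\qquad[\mu Z\vec y.\,\alpha\wedge\psi](\vec x)^\sharp=[\mu Z\vec y.\,\alpha^\sharp\wedge\psi^\sharp](\vec x).$$
In the fixpoint case, the original stages consist of cliques, and cliques are local. The stages of the two fixpoints therefore coincide, by transfinite induction.

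A non-basic formula $\psi$ is equivalent to a disjunction of formulas $\exists\vec y\,(\lambda_1\wedge\dots\wedge\lambda_m)$ with basic $\lambda_i$. For each disjunct, put $V_0=\mathrm{free}(\psi)$ and $V_i=\mathrm{free}(\lambda_i)$, and define
$$\theta_{\{i\}}=\exists(V_i\setminus\partial\{i\})\,\lambda_i^\sharp,\qquad\theta_\gamma=\bigvee_{\gamma=\gamma_1\uplus\gamma_2}\exists\bigl((\partial\gamma_1\cup\partial\gamma_2)\setminus\partial\gamma\bigr)(\theta_{\gamma_1}\wedge\theta_{\gamma_2}).$$
The disjunction ranges over unordered partitions into non-empty parts. Let $\psi^\sharp$ be the disjunction of the formulas $\theta_{[m]}$.

We claim that a local assignment $g$ on $\partial\gamma$ satisfies $\theta_\gamma$ locally if and only if it extends to an assignment satisfying $\bigwedge_{i\in\gamma}\lambda_i$. The proof is by induction on $|\gamma|$.

- For singletons, use the hypothesis for $\lambda_i$ and the fact that its satisfying assignments are local.
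- From left to right, the extensions for $\gamma_1$ and $\gamma_2$ can be combined, because their shared variables lie in $\partial\gamma_1\cap\partial\gamma_2$.
- From right to left, each $V_i$ is mapped to a clique, so Lemma 3.1 supplies a suitable partition.

The case $\gamma=[m]$ proves the equivalence.

For the size, suppose $\psi$ has $k$ maximal basic subformula occurrences. It yields at most $2^k$ disjuncts, each with $m\le k$. An occurrence of $\theta_\gamma$ in $\theta_{[m]}$ is determined by a strictly decreasing chain of subsets of $[m]$. There are at most $m^m$ such chains, since a chain is determined by how many of its members contain each index. Hence
$$|\psi^\sharp|\le(2k)^k\bigl(O(s)+\max_i|\lambda_i^\sharp|\bigr).$$
Along a branch of the syntax tree, the numbers $k$ sum to at most $s$. Each of the at most $s$ basic steps at most doubles the bound and adds $O(s)$. Thus $|\varphi^\sharp|=s^{O(s)}$. ∎

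From now on, positions refer to the evaluation game of the negation normal form of $\varphi^\sharp$. A position has at most $s$ elements. It is *over* a set $X$ if its elements lie in $X$. We will use the following property of moves:

> $(*)$ In every move, the elements of one of the two positions include those of the other.

The *local game* on $(M,T)$ is the restriction of the evaluation game to local positions. The local semantics is the ordinary semantics after relativising blocks and fixpoints to predicates for the local tuples. In the game of that relativised sentence, a player who leaves the local positions loses. We obtain:

**Corollary 5.2.** *For every tree decomposition $T$ of $M$, we have $M\models\varphi$ if and only if Eve wins the local game on $(M,T)$ from $p_0$.*

### 5.2 An Abstract Property for Extendibility

Call a finite structure *extendible* if it is an induced substructure of a model of $\varphi$.

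**Example 5.3.** GNFP can state that there is no infinite $R$-path. Under this sentence, a long $R$-cycle is not extendible, although each of its proper substructures is. Testing small substructures separately is therefore insufficient. We must also record how plays travel between them.

An *annotated structure* $(B,W,E)$ consists of a finite structure $B$, a set $W$ of positions over $B$, and a set $E$ of edges $p\xrightarrow{k}p'$. Here $p,p'$ are positions over $B$ and $k$ is a priority. The *restriction* to a set $X$ keeps the facts, positions and edges over $X$.

**Definition 5.4 (Realisability).** Let $(B,W,E)$ have domain $X$. Let $M$ have $B$ as an induced substructure, and let $T$ be a tree decomposition of $M$ all of whose bags contain $X$.

The *return game* from $p\in W$ is the local game from $p$, stopped when a move first reaches a position $p'$ over $X$. Eve then wins if and only if $p\xrightarrow{k}p'$ is in $E$, where $k$ is the highest priority seen after $p$, including that of $p'$. Plays that never return are judged as usual.

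We call $(B,W,E)$ *realisable* if $M$ and $T$ can be chosen such that

- $T$ is the infinite binary tree and each bag has at most $s$ elements outside $X$, and
- Eve wins the return game from every $p\in W$.

**Definition 5.5 (Certificate).** An annotated structure $(B,W,E)$ is a *certificate* if:

- **(C1)** $p_0\in W$, and $p\xrightarrow{k}p'$ implies $p'\in W$;
- **(C2)** $p\xrightarrow{k}p'\xrightarrow{l}p''$ implies $p\xrightarrow{\max(k,l)}p''$, and there is no edge $p\xrightarrow{k}p$ with $k$ odd;
- **(C3)** its restriction to every non-empty set of at most $s$ elements is realisable.

**Proposition 5.6.** *If $(B,W,E)$ is a certificate, then $B$ is extendible.*

*Proof.* For each set $X$ in (C3), choose a witness $(M_X,T_X)$. Take the sets $M_X\setminus X$ disjoint from each other and from $B$. Let $M$ be the union of $B$ and all $M_X$. These structures agree on their intersections, so each of them is an induced substructure of $M$. Join a new node with bag $B$ to the roots of all $T_X$. This gives a tree decomposition $T$ of $M$.

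Two observations follow from $(*)$.

1. Every move of the local game on $(M,T)$ is a move of the local game on some $(M_X,T_X)$. Indeed, the larger of the two element sets lies in a bag of some $T_X$, or it is a subset of $B$ of size at most $s$ and so lies in some $X$.
2. If a position is local in $(M_X,T_X)$ and has an element outside $B$, then all its successors are local in $(M_X,T_X)$. This is because that element occurs only in bags of $T_X$.

Eve plays from $p_0$, keeping every visited position over $B$ in $W$. Consider such a position $p$. If it is hers, she chooses any $X$ containing its elements. If it is Adam's, she waits for his move and chooses $X$ by observation 1. She then follows her winning strategy for the return game from $p$ in $M_X$. By observation 2, she can do so until the next position $p'$ over $B$, which is then over $X$. At that point $p\xrightarrow{k}p'$ holds for the highest priority $k$ of this segment, and $p'\in W$ by (C1).

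If the play visits positions over $B$ finitely often, then it either ends with Adam stuck at the last of them, or its final segment is a non-returning play of a winning strategy. Eve wins in both cases.

Otherwise, the play yields a path $p_0\xrightarrow{k_0}p_1\xrightarrow{k_1}\cdots$ in $E$. Let $k$ be the highest priority seen infinitely often. Then $k_i\le k$ for all large $i$, with equality infinitely often. As $B$ is finite, some position $p$ recurs infinitely often. By (C2), $p\xrightarrow{k}p$ holds and $k$ is even.

So Eve wins, and $M\models\varphi$ by Corollary 5.2. ∎

**Proposition 5.7.** *Every extendible structure $B$ has a certificate $(B,W,E)$.*

*Proof.* Let $B$ be an induced substructure of a model $M$. Apply Corollary 5.2 to the one-bag decomposition, and let $\sigma$ be a positional strategy that wins on Eve's whole winning region.

Let $W$ be the set of winning positions over $B$. For $p\in W$ and $p'$ over $B$, put $p\xrightarrow{k}p'$ if some non-empty $\sigma$-consistent path leads from $p$ to $p'$ and has highest priority $k$ after $p$.

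Such paths stay in the winning region, which gives (C1). Since $\sigma$ is positional, they can be concatenated and repeated. A loop with odd $k$ would give a losing $\sigma$-play. This proves (C2).

For (C3), fix $X$. We unravel $M$ along $\sigma$. Build a tree with sets $\pi(t)\subseteq M$, starting with $X$ at the root. For each of the finitely many winning positions $q$ of Eve over $\pi(t)$, give $t$ a child whose set consists of $X$ and the elements of $\sigma(q)$. By inserting and appending adjacent nodes with identical sets, turn this tree into the infinite binary tree.

The elements of $M_X$ are the pairs $(t,a)$ with $a\in\pi(t)$, where $(t,a)$ and $(t',a)$ are identified for adjacent $t,t'$. The bag of $t$ consists of the classes of the pairs $(t,a)$, and carries a copy of the substructure of $M$ induced by $\pi(t)$.

The projection to $M$ is an isomorphism on each bag. It thus preserves the truth of literals, including equalities, at local positions. Each element of $X$ has exactly one copy, which we identify with it.

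Suppose a local position of Eve projects to a winning position $q$. She moves to the copy of $\sigma(q)$ in the child created for $q$. Every resulting play from $W$ projects to a $\sigma$-play. Non-returning plays are therefore won, and every return is recorded in $E$. ∎

**Lemma 5.8.** *Realisability of an annotated structure with at most $s$ elements is decidable in time $2^{s^{O(s)}}$.*

*Proof.* Let $X$ be its domain. We code $(M,T)$ by labelling each node with a structure on $X$ and at most $s$ out of $2s$ further names. The root is marked. Each label must induce the given structure on $X$, and adjacent labels must agree on their common names. A name denotes the same element in adjacent nodes.

Every such labelled tree defines a pair $(M,T)$ of the required shape. Conversely, every such pair has a code, obtained by giving the new elements of a child names that its parent does not use. There are $2^{s^{O(s)}}$ labels.

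A two-way alternating automaton checks the conditions on labels with one state for each literal over the names, and one state for traversing the tree.

It also plays the return games from all $p\in W$. A state $(p,k,q)$ stores the start $p$, the highest priority $k$ so far, and the current position $q$, written with names of the current label. It has the priority of $q$. Literals, Boolean connectives and unfoldings are handled at the current node.

At a quantifier block, the owner first walks through nodes containing all names of $q$, and then chooses the new values in the label reached. The bags containing the elements of $q$ are connected, so this gives exactly the moves of the local game. Walking states have priority $1$ for Eve and $0$ for Adam, so whoever walks forever loses. When a move reaches a position over $X$, the automaton accepts or rejects according to $E$.

The automaton has $s^{O(s)}$ states and accepts exactly the codes of witnesses. Vardi's theorem gives the bound. ∎

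### 5.3 The Certificate Program

We regard an annotated structure as a structure over a schema $\mathcal S$. It consists of $\mathcal R$, a symbol $\approx$ interpreted as equality, and symbols $W_\chi$ and $E_{\chi,k,\chi'}$ for all subformulas $\chi,\chi'$ and priorities $k$. The arguments of the latter symbols list the assignments of the positions involved.

Let $A_1,\dots,A_N$ now be the $\mathcal S$-atoms over $z_1,\dots,z_s$, so again $N=s^{O(s)}$. The *type* of an $s$-tuple is the word in $\{0,1\}^N$ that lists their truth values.

A word in $\{0,1\}^N$ is *good* if it is the type of a tuple that enumerates, possibly with repetitions, a realisable annotated structure. Otherwise it is *bad*. A word describes at most one annotated structure up to isomorphism, and this structure can be read off in polynomial time.

Let $e$ be a self-delimiting code of $\varphi$, padded with $s^s$ further symbols. By Lemma 5.8, the language of all words $eb$ with $b$ bad for $\varphi$, taken over all $\varphi$, is in EXPTIME.

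The program guesses a certificate on a quotient of the database constants. It uses two constants as bits only if it has guessed them to be inequivalent.

**Definition 5.9 (Certificate program).** For $S\in\mathcal S$, let $\overline S$ be a fresh symbol of the same arity. The program $P_\varphi$ has the following rules.

- **(G1)** $R(\vec x)\to\mathsf{Dom}(x_i)$, for $R\in\mathcal R$ and all $i$.
- **(G2)** $\mathsf{Dom}(y)\wedge\mathsf{Dom}(\vec x)\to S(\vec x)\vee\overline S(\vec x)$ and $S(\vec x)\wedge\overline S(\vec x)\to\mathsf{Fail}$, for $S\in\mathcal S$.
- **(G3)** The Datalog rules stating that $\approx$ is an equivalence on $\mathsf{Dom}$ and a congruence for $\mathcal S$.
- **(G4)** Conditions (C1) and (C2), written as rules. The rule for $p_0\in W$ has body $\mathsf{Dom}(x)$, and an odd loop implies $\mathsf{Fail}$.
- **(G5)** The program of Lemma 2.2 for $e$ and the language of bad words, together with
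$$\begin{aligned}u\mathrel{\overline{\approx}}v&\to\mathsf{Pair}(u,v),\\ \mathsf{Pair}(u,v)\wedge\mathsf{Dom}(\vec z)&\to\mathsf{Rd}_0(u,v,\vec z),\\ \mathsf{Rd}_{j-1}(u,v,\vec z,\vec y)\wedge\overline{A_j}&\to\mathsf{Rd}_j(u,v,\vec z,\vec y,u),\\ \mathsf{Rd}_{j-1}(u,v,\vec z,\vec y)\wedge A_j&\to\mathsf{Rd}_j(u,v,\vec z,\vec y,v),\\ \mathsf{Rd}_N(u,v,\vec z,\vec y)\wedge\mathsf{Acc}(u,v,\vec y)&\to\mathsf{Fail}.\end{aligned}$$
- **(G6)** For every non-extendible one-element structure, with $U\subseteq\mathcal R$ its set of non-empty relations,
$$\mathsf{Dom}(x)\wedge\bigwedge_{R\in U}R(x,\dots,x)\wedge\bigwedge_{R\in\mathcal R\setminus U}\overline R(x,\dots,x)\to\mathsf{Fail}.$$
- **(G7)** $\mathsf{Fail}\wedge\mathsf{Dom}(\vec x)\to R(\vec x)$, for $R\in\mathcal R$.

The nullary symbols are only a convenience. One can replace a nullary $S$ by $S(x)$ for a fresh variable $x$, add $\mathsf{Dom}(x)$ to the affected bodies, and add the rule $S(x)\wedge\mathsf{Dom}(y)\to S(y)$.

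#### 5.3.1 Correctness

**Lemma 5.10 (Soundness).** *If $D,\varphi\not\models Q$, then $D,P_\varphi\not\models Q$.*

*Proof.* Let $M$ be a countermodel, and let $\iota\colon C\to M$ interpret the constants. The substructure $B$ induced by $\iota(C)$ has a certificate by Proposition 5.7.

On the domain $C$, interpret each $S\in\mathcal S$ as its preimage under $\iota$, and $\overline S$ as the complement. Put $\mathsf{Dom}=C$ and make $\mathsf{Fail}$ false. Give the remaining symbols of (G5) their least interpretations.

The resulting structure contains $D$ and falsifies $Q$. It satisfies (G1)–(G4) and (G7) by construction. It satisfies (G6) because every one-element induced substructure of $B$ is extendible.

For (G5), note that $\mathsf{Pair}(c,d)$ implies $c\ne d$. The only vector read for a tuple $\vec a$ is $b[c,d]$, where $b$ is the type of $\iota(\vec a)$. This word is good by (C3). By Lemma 2.2(b), the last rule of (G5) has no match. ∎

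**Lemma 5.11 (Completeness).** *If $D,P_\varphi\not\models Q$, then $D,\varphi\not\models Q$.*

*Proof.* Take a countermodel $J$ with domain $C$. By (G1), $\mathsf{Dom}=C$. The atom $\mathsf{Fail}$ is false, since otherwise (G7) makes $Q$ true. So each $\overline S$ is the complement of $S$. By (G3) and (G4), the quotient of the $\mathcal S$-part of $J$ by $\approx$ is an annotated structure $(B,W,E)$ satisfying (C1) and (C2).

If $B$ has one element, it is extendible by (G6).

Otherwise, $\mathsf{Pair}(c,d)$ holds for some $c,d$. By (G5) and Lemma 2.2(a), no tuple has a bad type. Every non-empty set of at most $s$ elements is enumerated by an $s$-tuple, so (C3) holds. Thus $B$ is extendible by Proposition 5.6.

In a model of $\varphi$ extending $B$, interpret each constant by its $\approx$-class. This model satisfies the same $\mathcal R$-facts over $C$ as $J$. Hence it satisfies $D$ and falsifies $Q$. ∎

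#### 5.3.2 Complexity Analysis

**Theorem 5.12.** *$P_\varphi$ is an atomic rewriting of $\varphi$ of size $2^{O(s\log s)}$, computable in doubly exponential time. It yields a decision procedure for $D,\varphi\models Q$ that runs in coNP for fixed $\varphi$ and in 2EXPTIME in general.*

*Proof.* Correctness is given by Lemmas 5.10 and 5.11. All groups except (G6) are computed in time $s^{O(s)}$. Group (G6) has at most $2^s$ rules of size $O(s)$. To compute it, try all $2^{s^{O(s)}}$ annotations of each one-element structure, using Propositions 5.6 and 5.7 and Lemma 5.8.

For fixed $\varphi$, a countermodel with domain $C$ has polynomial size and is checked in polynomial time.

In general, enumerate the at most $2^{|\mathcal S||C|^{2s}}$ interpretations of $\mathcal S$ on $C$. For each, interpret the other symbols as in Lemma 5.10, and check $D$, $Q$ and the rules. Bit positions only hold the two constants of the current pair, so each check takes doubly exponential time. ∎

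The coNP bound is optimal already for fixed DisGTGDs (Alviano et al., 2012).

**Remark 5.13 (Construction time).** Only (G6) takes doubly exponential time to compute. A singly exponential construction of atomic rewritings would imply 2EXPTIME = NEXPTIME, by an argument of Ahmetaj et al. (2020). Add unconstrained unary symbols $S,S'$ to the schema. Then $\varphi$ is satisfiable if and only if $\{S(c)\},\varphi\not\models S'(c)$, and over one constant a program is a propositional formula. Satisfiability is 2EXPTIME-hard already for the guarded fragment (Grädel, 1999).

**Remark 5.14 (Finite models).** Entailment over finite models also has an atomic rewriting, for which we obtain only a doubly exponential size bound. In Definition 5.4, replace the condition on $T$ by the requirement that $M$ is finite and $T$ has one bag. Proposition 5.6 then builds a finite model. In Proposition 5.7, the finite model $M$ is itself the witness for (C3). Finally, read extendibility in (G6) over finite models, and replace the machine in (G5) by one rule $\mathsf{Pair}(u,v)\to\mathsf{Acc}(u,v,b[u,v])$ for each bad word $b$.

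## 6 A Lower Bound

Groups (F4) and (G6) tabulate the behaviour of the theory on one element. We show that this behaviour alone forces exponential size.

**Theorem 6.1.** *For all sufficiently large $n$, there is a set $\Sigma_n$ of GTGDs of size $O(n)$ such that every atomic rewriting of $\Sigma_n$ has size greater than $2^{n/2}$.*

*Proof.* For $b\in\{0,1\}^n$, put
$$D_b=\{\mathsf{Start}(c)\}\cup\{I_{i,b_i}(c):1\le i\le n\}.$$
Say that a program $P$ *defines* the Boolean function that is $1$ at $b$ exactly if $D_b,P\models\mathsf{Goal}(c)$.

*A hard function.* Countermodels can be taken with domain $\{c\}$. The defined function therefore depends only on the propositional formula obtained by deleting all arguments in $P$. Up to renaming auxiliary symbols, programs of size at most $2^{n/2}$ give $2^{O(n2^{n/2})}$ such formulas. For large $n$, this is less than $2^{2^n}$.

Let $f_n$ be the lexicographically first function that is defined by no set of propositional rules of size at most $2^{n/2}$. By enumerating truth tables, rule sets and truth assignments, $f_n$ is computable in deterministic space $O(2^n)$. It suffices to construct $\Sigma_n$ such that
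$$D_b,\Sigma_n\models\mathsf{Goal}(c)\iff f_n(b)=1.$$

*A cellular automaton.* Address $2^n$ cells by $n$-bit words. Every address except $1^n$ has a unique form $p\,0\,1^{n-i}$ with $1\le i\le n$. Let $w_b$ be the word of length $2^n-1$ that carries $b_i$ at these addresses.

The language $\{w_b:f_{|b|}(b)=1\}$ is decidable in deterministic linear space. The usual coding of a linear-space machine gives an alphabet $\Lambda\supseteq\{0,1,\#,\triangleright,\mathsf{acc}\}$ and a map $\delta\colon\Lambda^3\to\Lambda$, both independent of $n$, with the following behaviour.

- Initially the cells hold $w_b\#$. The last cell always holds $\#$.
- In each step, every other cell is updated by applying $\delta$ to its left neighbour, itself and its right neighbour.
- The left neighbour of the first cell is read as $\triangleright$ in the first step, which introduces the head, and as $\#$ afterwards.
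- The symbol $\mathsf{acc}$ eventually appears if and only if $f_n(b)=1$.

*The dependencies.* Below, $u^k$ denotes $k$ copies of the variable $u$. The tuples $\vec y,\vec z,\vec m$ have length $n$, and $\vec y\,',\vec z\,'$ have length $n-1$. We abbreviate $x,u,v,t,t'$ by $\vec r$. The set $\Sigma_n$ contains the following rules for all $d\in\{u,v\}$, $a\in\{0,1\}$, $i\le n$ and $\rho,\sigma,\tau\in\Lambda$.

The first four write the input:
$$\begin{aligned}
\mathsf{Start}(x)&\to\exists u,v,t,t',\vec m\ \bigl[\mathsf{Next}(\vec r)\wedge\mathsf{Left}_\triangleright(t,u^n)\\
&\qquad\qquad\wedge\mathsf{Init}(u,v,t,uv^{n-1},\vec m)\wedge\textstyle\bigwedge_jM_j(x,m_j)\bigr],\\
M_i(x,m)\wedge I_{i,a}(x)&\to\mathsf{Val}_a(m),\\
\mathsf{Init}(u,v,t,\vec y\,'v,\vec m)&\to\mathsf{Init}(u,v,t,d\vec y\,',m_2,\dots,m_n,m_1),\\
\mathsf{Init}(u,v,t,\vec y,\vec m)\wedge\mathsf{Val}_a(m_1)&\to\mathsf{Cell}_a(t,\vec y).
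\end{aligned}$$

The next two create time steps and successive addresses:
$$\begin{aligned}
\mathsf{Next}(\vec r)&\to\exists t''\ \bigl[\mathsf{Next}(x,u,v,t',t'')\wedge\mathsf{Left}_\#(t',u^n)\\
&\qquad\qquad\wedge\mathsf{Cell}_\#(t,v^n)\wedge\mathsf{Suc}(\vec r,uv^{n-1},vu^{n-1})\bigr],\\
\mathsf{Suc}(\vec r,\vec y\,'v,\vec z\,'u)&\to\mathsf{Suc}(\vec r,d\vec y\,',d\vec z\,').
\end{aligned}$$

The last three run the automaton:
$$\begin{aligned}
\mathsf{Suc}(\vec r,\vec y,\vec z)\wedge\mathsf{Cell}_\sigma(t,\vec y)&\to\mathsf{Left}_\sigma(t,\vec z),\\
\mathsf{Suc}(\vec r,\vec y,\vec z)\wedge\mathsf{Left}_\rho(t,\vec y)\wedge\mathsf{Cell}_\sigma(t,\vec y)\wedge\mathsf{Cell}_\tau(t,\vec z)&\to\mathsf{Cell}_{\delta(\rho,\sigma,\tau)}(t',\vec y),\\
\mathsf{Suc}(\vec r,\vec y,\vec z)\wedge\mathsf{Cell}_{\mathsf{acc}}(t,\vec y)&\to\mathsf{Goal}(x).
\end{aligned}$$

The first body atom of each rule is a guard. There are $2n$ rules of constant size and constantly many rules of size $O(n)$.

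*The chase.* Fire each trigger once, starting from $D_b$. The result is a universal model, so it contains $\mathsf{Goal}(c)$ exactly if that fact is entailed (Fagin et al., 2005). It has two distinct fresh elements for $u$ and $v$, which we call $0$ and $1$, and one chain of time steps $t_0,t_1,\dots$

By induction on $i$, the $\mathsf{Init}$-facts whose marker tuple begins with $m_i$ carry exactly the addresses $p\,0\,1^{n-i}$. The $\mathsf{Cell}$-facts for $t_0$ therefore describe $w_b\#$.

Similarly, the $\mathsf{Suc}$-facts of each time step carry exactly the pairs $(p\,0\,1^k,\ p\,1\,0^k)$. These are the pairs of successive addresses. By induction on $j$, the $\mathsf{Cell}$-facts for $t_j$ describe exactly the configuration after $j$ steps. So $\mathsf{Goal}(c)$ is derived if and only if $f_n(b)=1$. ∎

Theorems 5.12, 4.6 and 6.1 are the three parts of the Main Theorem.

## 7 Conclusion

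### 7.1 Related Work

Our starting point is the work of Kappelmann (2019). Benedikt et al. (2022) refined and implemented saturation for GTGDs, again with doubly exponential worst-case output. Datalog rewritability of frontier-guarded TGDs is due to Bárány, Benedikt and ten Cate (2018); see also Gottlob et al. (2014). Proposition 4.2 is a version of that result in the style of Kappelmann's simple saturation. The contribution of Section 4 is the constant-free compression.

The closest result in scope is that of Bienvenu et al. (2014). They translate a GNFO ontology together with a union of conjunctive queries into frontier-guarded disjunctive Datalog, using one relation symbol per type. Their target language is more restricted than ours, and they do not treat fixpoints. Bárány, ten Cate and Otto (2012) proved coNP data complexity for GNFO. Kieroński et al. (2026) translate the triguarded fragment, which is incomparable with GNFP, into disjunctive Datalog with inequality.

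The closest results in size are those of Ahmetaj et al. (2018, 2020). They give polynomial translations for description logics and for DisGTGDs with boundedly many variables per rule. We take from them the idea of letting the program reason about types stored as bit vectors.

Several other tools have known origins:

- Lemma 3.1 and Proposition 5.1 are a form of treeification (Bárány, Gottlob and Otto, 2014; Bárány, ten Cate and Segoufin, 2015), arranged to work with bags of any size.
- Summarising paths by a priority follows the annotations of Vardi (1998). The tree coding in Lemma 5.8 follows Grädel and Walukiewicz (1999).
- Kikot et al. (2012) used one-constant databases to turn constant-free rewritings into Boolean circuits.
- Choosing the first hard function is a classical diagonalisation (Kannan, 1982).

### 7.2 Summary and Future Work

Atomic rewritings exist for all constant-free GNFP sentences. For every class of theories between GTGDs and GNFP, their worst-case size lies between $2^{\Omega(s)}$ and $2^{O(s\log s)}$. Adding disjunction, equality, guarded negation and fixpoints to GTGDs thus costs at most a logarithmic factor in the exponent.

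We do not know whether this factor is necessary. We also leave open whether the singly exponential bound extends to GNFP over finite models. Finally, our programs have exponential arity and are not guarded, and we claim no practical advantage over saturation. A resolution procedure that explores only those parts of a certificate that a given theory needs would be a useful next step.
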